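# Relaxation and finite element approximation of some nonmonotone elliptic control problems with state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider nonconvex control problems for semilinear elliptic equations with pointwise state constraints, in convex domains of dimension two or three. For a monotone nonlinearity, Casas (1996) proved that the discrete optimal controls of a stable problem accumulate at optimal relaxed controls. We extend this theorem to nonmonotone equations, where a control may have no state or many, and the linearized equation may be singular. The feasible states, continuous and discrete, are assumed uniformly bounded. We also assume that the control acts on the equation along some path in the control set, or else that it is additive and the equation belongs to one of two classes that allow finite control sets. Convergence then holds for every stable problem that has no abnormal, hence bang-bang, optimal control. If the action of the control is multiplied by a gain, this last proviso is unnecessary for all but countably many gains. Examples show that neither the proviso nor the hypothesis on the control can simply be omitted.

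## 1 INTRODUCTION

This paper deals with the minimization of an integral cost subject to an elliptic equation $Ay=f(x,y,u)$ and to the constraints $u(x)\in\mathcal K$ and $g(x,y(x))\le\delta$. Without convexity there may be no optimal control. Casas (1996, Theorem 5) identified what the finite element method computes in this situation. If the optimal cost is continuous in $\delta$, the discrete optimal costs converge and the discrete optimal controls accumulate at optimal relaxed controls, with no enlargement of the state constraint. His proof needs $f$ to be nonincreasing in $y$. What remains true for $-\Delta y=e^y+u$, for the Allen–Cahn equation, or for the Helmholtz equation at resonance? In these cases a state can disappear when the control is approximated or the equation is discretized.

Related approximation results for well posed state equations are due to Chryssoverghi and Kokkinis (1994), Roubíček (1997), Casas and Mateos (2002), and Hinze and Meyer (2012). Casas, Mateos and Rösch (2021) allow a noncoercive operator, but the state is still unique. Optimality conditions for systems with several states go back to Lions (1983) and Bonnans and Casas (1989). The numerical analysis of such systems usually assumes a nonsingular solution or a simple singularity; see Brezzi, Rappaz and Raviart (1980–81) and Gunzburger and Hou (1996). Singular linearizations are also the subject of a recent preprint of Vexler (2026), whose full text we have not consulted. We know of no earlier convergence theorem for nonconvex state-constrained problems that allows arbitrary singularities of the state equation.

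We prove such a theorem for the same discretization and the same notion of stability as in Casas (1996). It assumes bounded feasible states and replaces monotonicity by any one of the hypotheses (H1)–(H3) of Section 4. The first asks only that the control act on the equation along some path in $\mathcal K$, and it needs no differentiability. The other two concern additive controls and allow $\mathcal K$ to be finite. Convergence at a stable level can then fail only if the problem has an abnormal bang-bang solution. In particular it holds whenever no optimal control exists. Moreover, failure is confined to countably many values of a gain multiplying the action of the control, and these values do not depend on the cost or the state constraint.

Two ideas are borrowed. The link between abnormality and the failure of relaxation is due to Warga (1972) for ordinary differential equations; see also Palladino and Vinter (2014). The combination of difference quotients, unique continuation and Kakutani's theorem comes from controllability theory; see Fabre, Puel and Zuazua (1995).

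## 2 THE OPTIMAL CONTROL PROBLEM

Let $\Omega\subset\mathbb R^n$, $n=2$ or $3$, be open, bounded and convex, with boundary $\Gamma$. Let
$$Ay=-\sum_{i,j=1}^n\partial_{x_j}(a_{ij}\partial_{x_i}y)$$
have Lipschitz coefficients and ellipticity constant $\lambda>0$. We write $a(\cdot,\cdot)$ for its bilinear form, $A^*$ for its adjoint, and $S$ for the solution operator of its Dirichlet problem. The operator $S$ maps $L^2(\Omega)$ boundedly into $H^2(\Omega)\cap H^1_0(\Omega)$ (Grisvard, 1985). Hence it is compact into $C(\bar\Omega)$ and into $H^1_0(\Omega)$.

Let $\mathcal K\subset\mathbb R^m$ be compact, and let $\mathcal U$ be the set of measurable maps $\Omega\to\mathcal K$. The functions $f,L:\Omega\times(\mathbb R\times\mathcal K)\to\mathbb R$ are Carathéodory functions. We assume that there is $\psi_0\in L^2(\Omega)$, and for each $M>0$ there are $\psi_M\in L^2(\Omega)$ and $\phi_M\in L^1(\Omega)$, such that
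$$|f(x,0,k)|\le\psi_0(x),\quad |f(x,y,k)-f(x,y',k)|\le\psi_M(x)|y-y'|,\quad |L(x,y,k)|\le\phi_M(x)\tag{1}$$
for $|y|,|y'|\le M$ and $k\in\mathcal K$. The function $g:\bar\Omega\times\mathbb R\to\mathbb R$ is continuous. These are the assumptions of Casas (1996) without the monotonicity of $f$.

A *classical pair* is an element $(y,u)\in C(\bar\Omega)\times\mathcal U$ with $y=Sf(\cdot,y,u)$. Since $u$ need not determine $y$, we minimize over pairs:
$$(P_\delta)\qquad\begin{cases}\text{minimize } J(y,u)=\displaystyle\int_\Omega L(x,y(x),u(x))\,dx,\\[2pt] (y,u)\text{ a classical pair},\quad g(x,y(x))\le\delta\quad\forall x\in\bar\Omega.\end{cases}$$
Let $\delta_0$ be the infimum of the levels $\delta$ at which a feasible pair exists.

**Definition 1** *Problem $(P_\delta)$ is stable if $\delta'\mapsto\inf(P_{\delta'})$ is continuous at $\delta$.*

As Casas observed, this function is monotone, so at most countably many levels $\delta>\delta_0$ are unstable.

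## 3 THE RELAXED CONTROL PROBLEM

Let $\mathcal R\subset L^1(\Omega,C(\mathcal K))^*$ be the set of relaxed controls, whose values are probability measures on $\mathcal K$. With the weak* topology, $\mathcal R$ is convex, compact and metrizable. We identify $u\in\mathcal U$ with the Dirac measures $\delta_{[u(x)]}$. The finitely valued elements of $\mathcal U$ are then dense in $\mathcal R$; see Warga (1972). Set
$$F(y,r)(x)=\int_{\mathcal K}f(x,y(x),k)\,dr(x)(k),\qquad J(y,r)=\int_\Omega\int_{\mathcal K}L(x,y(x),k)\,dr(x)(k)\,dx.$$
A *pair* is an element $(y,r)\in C(\bar\Omega)\times\mathcal R$ with $y=SF(y,r)$. Convergence of pairs always refers to this product space. Problem $(RP_\delta)$ is $(P_\delta)$ with pairs in place of classical pairs. When dealing with the optimization problems we shall assume:

**(B)** For each $\delta$, the states of the feasible pairs of $(RP_\delta)$ form a bounded subset of $C(\bar\Omega)$.

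Remark 1 in Section 4 gives sufficient conditions. We first collect some elementary facts.

**Lemma 1**

*(i) If $y_j\to y$ in $C(\bar\Omega)$ and $r_j\to r$ in $\mathcal R$, then $F(y_j,r_j)\rightharpoonup F(y,r)$ in $L^2(\Omega)$ and $J(y_j,r_j)\to J(y,r)$.*

*(ii) Let $S_j\to S$ in $\mathcal L(L^2(\Omega),C(\bar\Omega))$. If $y_j=S_jF(y_j,r_j)$ and $\{y_j\}$ is bounded in $C(\bar\Omega)$, then a subsequence of $(y_j,r_j)$ converges to a pair.*

*(iii) Let $\mathcal K'$ be a compact subset of a Euclidean space. Suppose that $(v_j,\theta_j):\Omega\to\mathcal K'\times[0,1]$ converge as relaxed controls to $\nu(x)\otimes d\theta$, and that $\beta_j\to\beta$ in measure, with $0\le\beta\le1$. Then, for $\Phi\in L^1(\Omega,C(\mathcal K'))$,*
$$\int_{\{\theta_j<\beta_j\}}\Phi(x,v_j(x))\,dx\to\int_\Omega\beta(x)\int_{\mathcal K'}\Phi(x,k)\,d\nu(x)(k)\,dx.$$

*Proof.* By dominated convergence, $\max_k|f(\cdot,y_j,k)-f(\cdot,y,k)|\to0$ in $L^2(\Omega)$, and likewise for $L$ in $L^1(\Omega)$. This gives (i). Part (ii) follows from (i) and the compactness of $S$ and $\mathcal R$.

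In (iii), replace the indicator by a continuous function of $\beta-\theta_j$ with values in $[0,1]$, equal to $0$ below $-\eta$ and to $1$ above $\eta$. The new integrals converge, and their limit is within $O(\eta)$ of the asserted one. The replacement affects only the set $\{|\beta_j-\beta|>\eta\}\cup\{|\theta_j-\beta|\le\eta\}$. A second continuous cutoff shows that the integral of $\max_k|\Phi(\cdot,k)|$ over this set has upper limit $O(\eta)$. Let $\eta\to0$. □

Since $f$ is only Lipschitz in $y$, we linearize with a set of potentials. For $y\in C(\bar\Omega)$ and $0<\varepsilon\le1$, let $c_\varepsilon^-(x)$ and $c_\varepsilon^+(x)$ be the infimum and supremum of
$$\frac{f(x,\sigma,k)-f(x,\sigma',k)}{\sigma-\sigma'},\qquad k\in\mathcal K,\quad\sigma\ne\sigma'\ \text{ in }[y(x)-\varepsilon,y(x)+\varepsilon].$$
The set $\mathcal C_\varepsilon(y)$ of measurable functions $c$ with $c_\varepsilon^-\le c\le c_\varepsilon^+$ is convex and weakly compact in $L^2(\Omega)$, by (1). Put $\mathcal C(y)=\bigcap_\varepsilon\mathcal C_\varepsilon(y)$ and
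$$N(y)=\{\varphi\in H^1_0(\Omega)\setminus\{0\}:\ A^*\varphi=c\varphi\ \text{ for some }c\in\mathcal C(y)\}.$$
If $f=f_0(x,y)+f_1(x,k)$ with $f_0$ of class $C^1$ in $y$, then $\mathcal C(y)=\{\partial_yf_0(\cdot,y)\}$.

**Definition 2** *A pair $(y,r)$ is nondegenerate if $N(y)=\emptyset$. It is abnormal if some $\varphi\in N(y)$ satisfies*
$$\varphi(x)F(y,r)(x)=\min_{k\in\mathcal K}\varphi(x)f(x,y(x),k)\quad\text{for a.e. }x.\tag{2}$$
*A pair that is not abnormal is called normal.*

If $f$ is nonincreasing in $y$, all the potentials are nonpositive and every pair is nondegenerate. By choosing a measurable minimizer in (2), one sees that (2) is equivalent to
$$\int_\Omega\varphi\,[F(y,r')-F(y,r)]\,dx\ge0\qquad\forall r'\in\mathcal R.\tag{3}$$

We shall use the following case of the strong unique continuation theorem of Koch and Tataru (2001). In a connected open subset of $\mathbb R^3$, let $\varphi\in H^1_{\rm loc}$ solve $\operatorname{div}(B\nabla\varphi)=V\varphi+W\cdot\nabla\varphi$. Suppose that $B$ is symmetric, Lipschitz and uniformly elliptic, $V\in L^2_{\rm loc}$, and $W$ is bounded. If $\varphi$ vanishes to infinite order at a point in the $L^2$ sense, then $\varphi\equiv0$.

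**Lemma 2**

*(i) A nonzero solution $\varphi\in H^1_0(\Omega)$ of $A\varphi=c\varphi$ or $A^*\varphi=c\varphi$, with $c\in L^2(\Omega)$, is nonzero almost everywhere.*

*(ii) If $y_j\to y$ in $C(\bar\Omega)$, $\varphi_j\in N(y_j)$ and $\|\nabla\varphi_j\|_2=1$, then a subsequence of $\{\varphi_j\}$ converges in $L^2(\Omega)$ to an element of $N(y)$. The set of abnormal pairs is closed.*

*(iii) If $(y,r)$ is abnormal, there is an abnormal classical pair $(y,u)$ with $J(y,u)\le J(y,r)$. Every abnormal classical pair is bang-bang: for almost every $x$, the value $u(x)$ minimizes or maximizes $f(x,y(x),\cdot)$ over $\mathcal K$.*

*Proof.* (i) We follow de Figueiredo and Gossez (1992). Adding a dummy variable if $n=2$, we may work in dimension three. The skew part of $(a_{ij})$ contributes only a bounded first order term. Suppose that $Z=\{\varphi=0\}$ has a density point, and take small balls centered there. The inequalities of Hölder, Sobolev and Caccioppoli give
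$$\|\varphi\|_{L^2(B_\rho)}\le|B_\rho\setminus Z|^{1/3}\|\varphi\|_{L^6(B_\rho)}\le C\rho^{-1}|B_\rho\setminus Z|^{1/3}\|\varphi\|_{L^2(B_{2\rho})}.$$
The coefficient of the last norm tends to zero with $\rho$. By iteration, $\varphi$ vanishes to infinite order, so $\varphi\equiv0$, a contradiction.

(ii) For each $\varepsilon$, the potentials $c_j$ associated with $\varphi_j$ eventually belong to $\mathcal C_\varepsilon(y)$. Along a subsequence, $c_j\rightharpoonup c\in\mathcal C(y)$, and $\varphi_j\to\varphi$ weakly in $H^1_0(\Omega)$ and strongly in $L^4(\Omega)$. Then $A^*\varphi=c\varphi$. Also $\varphi\neq0$, because $\lambda\le\int c_j\varphi_j^2\to\int c\varphi^2$. Closedness follows by passing to the limit in (3) with Lemma 1(i).

(iii) By (i) and (2), $F(y,r)(x)$ is almost everywhere the minimum or the maximum of $f(x,y(x),\cdot)$. Hence $r(x)$ is carried by the compact set $\{k:f(x,y(x),k)=F(y,r)(x)\}$. Choose a measurable minimizer $u(x)$ of $L(x,y(x),\cdot)$ on this set. Then $F(y,u)=F(y,r)$ and $J(y,u)\le J(y,r)$. □

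The next theorem takes the place of the continuity of the control-to-state map. It shows that a small change of the control can absorb an approximation error exactly.

**Theorem 1** *Let $(y,r)$ be a pair, and let $\mathcal F\subset\mathcal R$ satisfy*
$$\forall\varphi\in N(y)\quad\exists r'\in\mathcal F:\quad\int_\Omega\varphi\,[F(y,r')-F(y,r)]\,dx<0.\tag{4}$$
*Then there are $r_1,\dots,r_d\in\mathcal F$, with $d=0$ if the pair is nondegenerate, that have the following property. Write*
$$\Sigma=\Big\{s\in\mathbb R^d_+:\ |s|:=\sum_is_i\le1\Big\},\qquad r^s=r+\sum_is_i(r_i-r).$$
*Let $S_j:L^2(\Omega)\to C(\bar\Omega)$ be compact linear operators converging to $S$ in norm. Let $q_j:\Sigma\to\mathcal R$ be continuous maps such that*
$$q_j(s^j)\to r^s\quad\text{whenever }s^j\to s.\tag{5}$$
*Then for all large $j$ there are $s^j\in\Sigma$ and $y_j\in C(\bar\Omega)$ with*
$$y_j=S_jF(y_j,q_j(s^j)),\qquad(y_j,q_j(s^j))\to(y,r).$$

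*Proof. Step 1: a uniform linear estimate.* The set $\{\varphi/\|\varphi\|_2:\varphi\in N(y)\}$ is compact in $L^2(\Omega)$, by Lemma 2(ii). Hence finitely many controls $r_1,\dots,r_d$ suffice in (4). Put $G_i=F(y,r_i)-F(y,r)$.

We claim that there are $\varepsilon\in(0,1]$ and $C_0$ such that, for all $c\in\mathcal C_\varepsilon(y)$ and $e\in C(\bar\Omega)$, one can find $z\in C(\bar\Omega)$ and $s\in\mathbb R^d_+$ with
$$z=S\Big(cz+\sum_is_iG_i\Big)+e,\qquad\|z\|_\infty+|s|\le C_0\|e\|_\infty.\tag{6}$$

First let $c\in\mathcal C(y)$. The operator $A-c:H^1_0(\Omega)\to H^{-1}(\Omega)$ is Fredholm, and every nonzero functional annihilating its range belongs to $N(y)$. No such functional is nonnegative on all the $G_i$. Therefore the convex cone generated by the $G_i$ fills the finite dimensional cokernel. Consequently every $H\in H^{-1}(\Omega)$ can be written as
$$H=(A-c)\zeta-\sum_is_iG_i,\qquad s\in\mathbb R^d_+,\quad\|\zeta\|_{H^1_0}+|s|\le C_c\|H\|_{H^{-1}}.\tag{7}$$
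To obtain the bound, represent a basis of the cokernel and its negatives in the cone, and apply the open mapping theorem to the remainder.

Successive approximation shows that (7) persists, with constant $2C_c$, when the operator is perturbed by at most $1/(2C_c)$ in norm. Moreover, $c\mapsto A-c$ is continuous from the weak topology of $\mathcal C_1(y)$ to the operator norm, because $H^1_0(\Omega)$ embeds compactly in $L^4(\Omega)$. By compactness, (7) holds with a single constant on a relative weak neighborhood of $\mathcal C(y)$ in $\mathcal C_1(y)$. This neighborhood contains some $\mathcal C_\varepsilon(y)$, since these compact sets decrease to $\mathcal C(y)$.

Now take $H=ce$. The potentials are bounded in $L^2(\Omega)$ and $2>n/2$, so the estimate of Stampacchia (1965) gives
$$\|\zeta\|_\infty\le C\big(\|\zeta\|_{H^1_0}+|s|+\|ce\|_2\big).$$
Thus $z=\zeta+e$ satisfies (6).

*Step 2: the approximation error.* Choose a ball $\mathcal B\subset L^2(\Omega)$, centered at zero, that contains all the functions $F(y+z,r')$ and $cz+\sum s_iG_i$ with $\|z\|_\infty\le1$, $r'\in\mathcal R$, $c\in\mathcal C_1(y)$ and $s\in\Sigma$. The closed convex hull $\mathcal D$ of $S\mathcal B\cup\bigcup_jS_j\mathcal B$ is symmetric and compact in $C(\bar\Omega)$. Set $W=\{z\in3\mathcal D:\|z\|_\infty\le\varepsilon\}$ and
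$$e_j(z,s)=S_jF(y+z,q_j(s))-SF(y+z,r^s),\qquad\eta_j=\max_{W\times\Sigma}\|e_j(z,s)\|_\infty.$$
The maps $e_j$ are continuous by Lemma 1(i). If $(z_j,s^j)\to(z,s)$ along a subsequence, then by (5) both values of $F$ in $e_j(z_j,s^j)$ converge weakly to $F(y+z,r^s)$. Since $W\times\Sigma$ is compact, it follows that $\eta_j\to0$.

*Step 3: the fixed point.* Let $j$ be so large that $C_0\eta_j\le\varepsilon$. The set $X=W\times\Sigma\times\mathcal C_\varepsilon(y)$, with the weak topology on its last factor, is convex, compact and metrizable. To $(z,s,c)\in X$ we assign the set of all $(z',s',c')\in X$ such that
$$z'=S\Big(cz'+\sum_is_i'G_i\Big)+e_j(z,s),\qquad\|z'\|_\infty+|s'|\le C_0\eta_j,$$
$$c'z=F(y+z,r^s)-F(y,r^s).$$
This set is convex. It is also nonempty. Indeed, (6) supplies $(z',s')$, and its equation shows that $z'\in3\mathcal D$. For $c'$ we take the difference quotient where $z\ne0$, and $c_\varepsilon^+$ elsewhere. The graph of the correspondence is closed, since the product of a uniformly convergent and a weakly convergent sequence converges weakly.

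The Kakutani–Fan–Glicksberg theorem provides a fixed point $(z,s,c)$. There $cz+\sum s_iG_i=F(y+z,r^s)-F(y,r)$, so that
$$y+z=SF(y+z,r^s)+e_j(z,s)=S_jF(y+z,q_j(s)).$$
Since $\|z\|_\infty+|s|\le C_0\eta_j\to0$, condition (5) completes the proof. □

As a first consequence, the relaxation theorem of Casas (1996, Theorem 3) needs no monotonicity once the feasible states are bounded.

**Theorem 2** *Every normal pair is a limit of classical pairs. If (B) holds and $\delta>\delta_0$, then $(RP_\delta)$ has a solution and*
$$\min(RP_\delta)=\lim_{\delta'\searrow\delta}\inf(P_{\delta'}).\tag{8}$$

*Proof.* A normal pair satisfies (4) with $\mathcal F=\mathcal R$. Take $r_1,\dots,r_d$ from Theorem 1, and finitely valued maps
$$(u_j^0,\dots,u_j^d,\theta_j)\to r\otimes r_1\otimes\dots\otimes r_d\otimes d\theta.$$
Replace $\theta_j$ by $(1-1/j)\theta_j+\ell/j$, where $\ell:\Omega\to[0,1]$ is affine and nonconstant. The limit is unchanged, and the level sets of $\theta_j$ become null. Define $q_j(s)=u_j^i$ where $s_1+\dots+s_{i-1}\le\theta_j<s_1+\dots+s_i$, and $q_j(s)=u_j^0$ elsewhere. Then $q_j:\Sigma\to\mathcal U$ is continuous, and (5) follows from Lemma 1(iii). Theorem 1 with $S_j=S$ proves the first assertion.

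By (B) and Lemma 1, $(RP_\delta)$ has a solution. For the same reason, almost optimal classical pairs at levels $\delta'\searrow\delta$ accumulate at a feasible pair of $(RP_\delta)$. This gives "$\le$" in (8).

Conversely, take a solution of $(RP_\delta)$. If it is normal, it is a limit of classical pairs, which are eventually feasible at any given level $\delta'>\delta$. If it is abnormal, Lemma 2(iii) gives a classical pair that is feasible at level $\delta$ and has no greater cost. In both cases "$\ge$" follows. □

Now fix two distinct points $k_0,k_1\in\mathcal K$, and put $\pi=\frac12(\delta_{[k_0]}+\delta_{[k_1]})$.

**Definition 3** *A pair $(y,r)$ is interior if*
$$r=(1-2\alpha)\tilde r+2\alpha\pi\quad\text{for some }\alpha\in(0,\tfrac12]\text{ and }\tilde r\in\mathcal R.\tag{9}$$
*The state equation is noncritical if every pair is a limit of interior pairs.*

To see how often this happens, we introduce a gain $t>0$:
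$$f^t=\bar f+t(f-\bar f),\qquad\bar f(x,y)=\tfrac12\big[f(x,y,k_0)+f(x,y,k_1)\big].$$
Thus $f^1=f$. For example, if $f=f_0(y)+k$ and $k_0=-k_1$, then $f^t=f_0(y)+tk$.

**Theorem 3** *Every normal pair is a limit of interior pairs. Moreover, the equation $Ay=f^t(x,y,u)$ is noncritical for all $t>0$ outside a countable set, which does not depend on $L$, $g$ or $\delta$.*

*Proof.* For the first assertion, apply Theorem 1 with $\mathcal F=\mathcal R$, $S_j=S$ and $q_j(s)=(1-1/j)r^s+\pi/j$.

For the second, let $Z_t$ be the set of all $(y,t(r-\pi))$ such that $(y,r)$ is a pair for $f^t$. If $t'<t$ and $(y,r')$ is a pair for $f^{t'}$, then $r=\pi+(t'/t)(r'-\pi)$ gives an interior pair for $f^t$, and $t(r-\pi)=t'(r'-\pi)$. So $Z_{t'}\subset Z_t$, and the elements of $Z_{t'}$ correspond to interior pairs for $f^t$.

Fix a positive integer $T$. For $t\le T$, the sets $Z_t$ lie in the product of $C(\bar\Omega)$ with a weak* compact metrizable ball. This product has a countable base. For each basic open set $O$ that meets $Z_T$, put $t_O=\inf\{t:Z_t\cap O\ne\emptyset\}$. If $t\le T$ differs from all the $t_O$, every basic open set meeting $Z_t$ also meets some $Z_{t'}$ with $t'<t$. The interior pairs for $f^t$ are then dense. □

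## 4 NUMERICAL APPROXIMATION OF THE CONTROL PROBLEM

We use the discretization of Casas (1996). Let $\{\mathcal T_h\}$ be regular, quasi-uniform triangulations of convex polytopes $\bar\Omega_h\subset\bar\Omega$. Their boundary vertices lie on $\Gamma$, and $\Omega\setminus\Omega_h$ lies within distance $h$ of $\Gamma$. It suffices to let $h$ run through a sequence tending to zero. Let $V_h$ be the space of continuous piecewise linear functions vanishing outside $\Omega_h$, and let $S_h:L^2(\Omega)\to V_h$ be the Galerkin solution operator. Then
$$S_h\to S\quad\text{in the norm of }\mathcal L\big(L^2(\Omega),C(\bar\Omega)\cap H^1_0(\Omega)\big).\tag{10}$$

For polytopes this is classical (Ciarlet, 1978). For a general convex domain, $|\Omega\setminus\Omega_h|=o(h)$, because $\Gamma$ has a tangent plane almost everywhere. The trace inequality gives $\|\nabla y\|_{L^4(\Omega\setminus\Omega_h)}\le Ch^{1/4}\|y\|_{H^2}$. By Hölder's inequality, the interpolation error in $H^1_0(\Omega)$ is therefore $o(h^{1/2})\|y\|_{H^2}$, while in $C(\bar\Omega)$ it is $O(h^{1/2})\|y\|_{H^2}$. Céa's lemma and the inverse inequality $\|v_h\|_\infty\le Ch^{-1/2}\|v_h\|_{H^1_0}$ now give (10).

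Let $\mathcal U_h\subset\mathcal U$ consist of the controls that are constant on each element. Their values outside $\Omega_h$ play no role. Every element of $\mathcal U$ is a limit in measure of such controls. By density, every relaxed control is a limit of controls $u_h\in\mathcal U_h$. The same holds with any other compact set in place of $\mathcal K$.

A *discrete pair* is an element $(y_h,u_h)\in V_h\times\mathcal U_h$ with $y_h=S_hF(y_h,u_h)$. The discrete problem is
$$(P_{\delta h})\qquad\begin{cases}\text{minimize } J_h(y_h,u_h)=\displaystyle\int_{\Omega_h}L(x,y_h,u_h)\,dx,\\[2pt](y_h,u_h)\text{ a discrete pair},\quad g(x_j,y_h(x_j))\le\delta\ \text{ at every vertex }x_j.\end{cases}$$
The counterpart of (B) is:

**(B′)** For each $\delta$, the feasible states of $(P_{\delta h})$ are bounded in $C(\bar\Omega)$, uniformly for small $h$.

**Remark 1** Each of the following conditions implies both (B) and (B′).

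(a) $\min_xg(x,y)\to+\infty$ as $|y|\to\infty$. This covers two-sided bounds on the state, with no growth condition on $f$.

(b) $yf(x,y,k)\le\psi(x)|y|$ and $|f(x,y,k)|\le\psi(x)+C|y|^3$, with $\psi\in L^2(\Omega)$. Testing with the state bounds it in $H^1_0(\Omega)\subset L^6(\Omega)$, so the right-hand side is bounded in $L^2(\Omega)$.

(c) $f$ is nonincreasing in $y$. By comparison, all states are bounded by $M=\|S\psi_0\|_\infty$, also when the argument $y$ of $f$ is truncated at $\pm(M+1)$. By Lemma 1(ii), the discrete states of the truncated equation are bounded by $M+1$ for small $h$. By uniqueness, they are the discrete states of the original equation.

We shall assume one of four hypotheses. The first is that of Casas (1996).

**(H0)** $f$ is nonincreasing in $y$.

**(H1)** The points $k_0$ and $k_1$ are joined by a path in $\mathcal K$. For every $y\in C(\bar\Omega)$, the functions $f(\cdot,y,k_0)$ and $f(\cdot,y,k_1)$ differ on a set of positive measure. If $f(x,0,k)\equiv0$, this is not required for $y=0$.

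In the other two, $\mathcal K$ may be finite. We suppose that $f=f_0(x,y)+f_1(x,k)$ and write $D=f_1(\cdot,k_1)-f_1(\cdot,k_0)$.

**(H2)** $f_0$ is of class $C^1$ in $y$. There is an open ball $\omega\subset\Omega$ such that $\operatorname{ess\,inf}_\omega|D|>0$, $f_0\in C^2(\bar\omega\times\mathbb R)$, and $\partial_y^2f_0$ does not vanish identically on any nonempty open subset of $\omega\times\mathbb R$.

**(H3)** $a_{ij}=a_{ji}$, $f_0=c(x)y$, the functions $c$ and $D$ are bounded, and $D\ne0$ almost everywhere.

Each of (H1)–(H3) passes from $f$ to $f^t$ for every $t>0$.

We call a pair *attainable* if it is the limit, as $h\to0$, of discrete pairs defined for all small $h$. Equivalently, its distance to the set of discrete pairs tends to zero. The attainable pairs thus form a closed set.

**Theorem 4** *Every nondegenerate pair is attainable. Under (H1), (H2) or (H3), so is every interior pair, and hence every normal pair.*

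*Proof.* For a nondegenerate pair $(y,r)$, apply Theorem 1 with $d=0$, the operators $S_h$, and any $u_h\in\mathcal U_h$ converging to $r$.

By Theorem 3 and closedness, it remains to treat an interior pair $(y,r)$. Write $r$ as in (9), and choose maps $(\tilde u_h,\theta_h)$, constant on each element, that converge to $\tilde r\otimes d\theta$.

*Case (H1).* If $y=0$ and $f(x,0,k)\equiv0$, every $(0,u_h)$ is a discrete pair and the assertion is clear. Otherwise let
$$\mathcal F=\{r+\alpha w(\delta_{[k_1]}-\delta_{[k_0]}):\ w\in L^\infty(\Omega),\ |w|\le1\}\subset\mathcal R.$$
Given $\varphi\in N(y)$, take $w=-\operatorname{sign}\big(\varphi\,[f(\cdot,y,k_1)-f(\cdot,y,k_0)]\big)$. By Lemma 2(i) and (H1), this verifies (4).

Let $w_1,\dots,w_d$ correspond to the controls given by Theorem 1, and let $w_{ih}$ be their elementwise means. Take a continuous map $\gamma:\mathbb R\to\mathcal K$ equal to $k_0$ on $(-\infty,0]$ and to $k_1$ on $[1,\infty)$. Define
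$$\beta_h(s)=\alpha\Big(1+\sum_is_iw_{ih}\Big),\qquad q_h(s)=\begin{cases}\gamma\big((\beta_h(s)-\theta_h)/h\big)&\text{where }\theta_h<2\alpha,\\ \tilde u_h&\text{where }\theta_h\ge2\alpha.\end{cases}$$
The map $q_h:\Sigma\to\mathcal U_h$ is continuous. Its value is $k_1$ where $\theta_h<\beta_h(s)-h$, and $k_0$ where $\beta_h(s)\le\theta_h<2\alpha$.

Let $s^h\to s$ and put $w=\sum s_iw_i$. By Lemma 1(iii), the measure of the transition set $\{\beta_h(s^h)-h\le\theta_h<\beta_h(s^h)\}$ tends to zero, and
$$q_h(s^h)\to(1-2\alpha)\tilde r+\alpha(1+w)\delta_{[k_1]}+\alpha(1-w)\delta_{[k_0]}=r^s.$$
Theorem 1 now yields discrete pairs converging to $(y,r)$.

*Case (H2).* We show that $(y,r)$ is a limit of nondegenerate pairs. Let $\zeta\in C_c^\infty(\omega)$ with $\|\zeta\|_{C^2}<\rho$. Define
$$w=\frac{A\zeta-f_0(\cdot,y+\zeta)+f_0(\cdot,y)}{D}\ \text{ in }\omega,\qquad w=0\ \text{ elsewhere}.$$
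Then $\|w\|_\infty\le C\rho\le\alpha$ for small $\rho$. So $\big(y+\zeta,\ r+w(\delta_{[k_1]}-\delta_{[k_0]})\big)$ is a pair, and it tends to $(y,r)$ as $\rho\to0$. It is nondegenerate if the operator $T_\zeta=A-\partial_yf_0(\cdot,y+\zeta)$, which is Fredholm of index zero, is injective.

Let $p$ be the least value of $\dim\ker T_\zeta$ among these $\zeta$. The dimension of the kernel is upper semicontinuous, so it equals $p$ on a nonempty set $O$ that is open for the $C^2$ norm. Suppose that $p\ge1$. Fix $\zeta\in O$, $\xi\in C_c^\infty(\omega)$, and a nonzero $\varphi^*\in\ker T_\zeta^*$. For $\varphi_\tau\in\ker T_{\zeta+\tau\xi}$ we have
$$\int_\Omega\frac{\partial_yf_0(x,y+\zeta+\tau\xi)-\partial_yf_0(x,y+\zeta)}{\tau}\,\varphi_\tau\varphi^*\,dx=0.$$
Take $L^2$-orthonormal bases of these kernels. They are bounded in $H^1_0(\Omega)$ and have $p$ elements for small $\tau$. Along a sequence $\tau\to0$ they therefore converge in $L^2(\Omega)$ to a basis of $\ker T_\zeta$. Hence
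$$\int_\omega\partial_y^2f_0(x,y+\zeta)\,\xi\,\varphi\,\varphi^*\,dx=0\qquad\forall\varphi\in\ker T_\zeta.$$
Since $\xi$ is arbitrary, Lemma 2(i) gives $\partial_y^2f_0(\cdot,y+\zeta)=0$ in $\omega$, for every $\zeta\in O$. Apply this to $\zeta+\tau\xi$, with $\xi=1$ on a smaller ball and $|\tau|$ small. It follows that $\partial_y^2f_0$ vanishes on an open subset of $\omega\times\mathbb R$, contrary to (H2). Thus $p=0$.

*Case (H3).* Here every pair may be degenerate. We show that the discretization removes the degeneracy by an amount of order at least $h^2$, and that the control can be adjusted more finely than this.

Put $b(v,w)=a(v,w)-\int cvw$. We may assume that $E=\ker(A-c)$ has dimension $p\ge1$. By the min-max principle, exactly $p$ eigenvalues $\mu_{ih}$ of $b$ on $V_h$ tend to zero, while the others stay away from zero. Let $\varphi_{ih}$ be corresponding $L^2$-orthonormal eigenfunctions. It suffices to construct the discrete pairs along a subsequence of any given subsequence. By (10) we may thus assume that $\varphi_{ih}\to\varphi_i$ in $C(\bar\Omega)\cap H^1_0(\Omega)$, where $\{\varphi_i\}$ is an orthonormal basis of $E$.

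We first prove a lower bound of the type studied by Lin, Xie and Xu (2014): for some $\kappa>0$ and all small $h$,
$$\mu_{ih}\ge\kappa h^2.\tag{11}$$
Let $P$ be the $L^2$ projection onto $E$, and put $e_h=\varphi_{ih}-P\varphi_{ih}$. Then $\mu_{ih}=b(e_h,e_h)$ and $e_h\to0$ in $H^1_0(\Omega)$. Let $Q_h$ be the elementwise mean of the Hessian $\nabla^2P\varphi_{ih}$. Since $\nabla\varphi_{ih}$ is constant on each element, scaling and Poincaré's inequality give
$$h\|Q_h\|_{L^2(\Omega_h)}\le C\|\nabla e_h\|_2+Ch\|\nabla^2P\varphi_{ih}-Q_h\|_{L^2(\Omega_h)}.$$
As $P\varphi_{ih}\to\varphi_i$ in $H^2(\Omega)$, the last norm tends to zero and $\|Q_h\|_{L^2(\Omega_h)}\to\|\nabla^2\varphi_i\|_2>0$. Hence $\|\nabla e_h\|_2\ge\kappa'h$ for some $\kappa'>0$.

For bounded $v_h\in V_h$ we also have $b(e_h,v_h)=\mu_{ih}\int\varphi_{ih}v_h=O(\|\nabla e_h\|_2^2)$. So every weak limit of $e_h/\|\nabla e_h\|_2$ in $H^1_0(\Omega)$ lies in $E$. It is orthogonal to $E$ as well, and therefore vanishes. Thus $\|e_h\|_2=o(\|\nabla e_h\|_2)$ and $\mu_{ih}\ge\frac\lambda2\|\nabla e_h\|_2^2$, which proves (11). In particular, each discrete control has exactly one discrete state.

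Next fix $\eta>0$ and put $\omega_\eta=\{x\in\Omega:\operatorname{dist}(x,\Gamma)<\eta\}$. Call an element *free* if it lies in $\bar\omega_\eta$ and $\theta_h<2\alpha$ on it. On a free element $T$ use the relaxed value
$$\pi+\tfrac12w_T(\delta_{[k_1]}-\delta_{[k_0]}),\qquad|w_T|\le1.$$
On the other elements use $k_1$, $k_0$ or $\tilde u_h$, according as $\theta_h<\alpha$, $\alpha\le\theta_h<2\alpha$ or $\theta_h\ge2\alpha$. Denote the resulting control by $r_h(w)$, and write $F_1$ for the relaxation of $f_1$. By Lemma 1(iii), $r_h(0)\to r$.

We want to solve the $p$ linear equations
$$\int_\Omega F_1(r_h(w))\,\varphi_{ih}\,dx=\mu_{ih}\int_\Omega y\varphi_i\,dx,\qquad1\le i\le p.\tag{12}$$
Their residuals at $w=0$ tend to $\int F_1(r)\varphi_i=b(y,\varphi_i)=0$. Let $w_T$ be the mean over $T$ of $D\sum_l\sigma_l\varphi_l$. The matrix of the resulting system for $\sigma\in\mathbb R^p$ converges to $\big(\alpha\int_{\omega_\eta}D^2\varphi_i\varphi_l\big)$, which is positive definite by Lemma 2(i). So for small $h$, (12) has a solution with all $|w_T|\le1$.

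The solutions of (12) with all $|w_T|\le1$ form a polytope. As in the Shapley–Folkman lemma, a vertex of this polytope has at most $p$ coordinates different from $\pm1$. Rounding these coordinates gives a control $u_h\in\mathcal U_h$, and changes the left side of (12) by at most $Ch^n\max_{\bar\omega_\eta}|\varphi_{ih}|$. The state $y_h$ of $u_h$ satisfies $\mu_{ih}\int y_h\varphi_{ih}=\int F_1(u_h)\varphi_{ih}$. By (11),
$$\limsup_{h\to0}\Big|\int_\Omega y_h\varphi_{ih}\,dx-\int_\Omega y\varphi_i\,dx\Big|\le C\max_{\bar\omega_\eta}|\varphi_i|,$$
with $C$ independent of $\eta$.

The right side tends to zero with $\eta$, because $\varphi_i$ vanishes on $\Gamma$. Also, $u_h$ differs from $r_h(0)$ only in $\bar\omega_\eta$. Letting $\eta\to0$ slowly with $h$, we obtain $u_h\to r$ and $\int y_h\varphi_{ih}\to\int y\varphi_i$.

Since the other eigenvalues stay away from zero, $\{y_h\}$ is bounded in $L^2(\Omega)$, and hence in $C(\bar\Omega)$ by (10). By Lemma 1(ii), it is precompact and its limit points $y'$ solve $(A-c)y'=F_1(r)$. They also satisfy $Py'=Py$, so $y'=y$. □

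We can now prove the main result.

**Theorem 5** *Assume (B), (B′) and one of (H0)–(H3). Let $\delta>\delta_0$ and let $(P_\delta)$ be stable. Suppose that at least one of the following conditions holds:*

*(a) $(P_\delta)$ has no abnormal solution;*

*(b) the state equation is noncritical.*

*Then $(P_{\delta h})$ has a solution $(\bar y_h,\bar u_h)$ for all small $h$. Every sequence of such solutions with $h\to0$ has a subsequence along which $\bar y_h\to\bar y$ in $C(\bar\Omega)\cap H^1_0(\Omega)$ and $\delta_{[\bar u_h]}\to\bar r$ in $\mathcal R$. Each such limit $(\bar y,\bar r)$ solves $(RP_\delta)$, and*
$$\lim_{h\to0}\min(P_{\delta h})=\min(RP_\delta)=\inf(P_\delta).\tag{13}$$

*Condition (a) holds under (H0). It also holds whenever $(P_\delta)$ has no bang-bang solution, in particular when it has no solution. Under (H1), (H2) or (H3), condition (b) holds with $f^t$ in place of $f$ for all but countably many $t>0$.*

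*Proof.* Stability and Theorem 2 give the second equality in (13). By stability we can also choose levels $\delta_j\nearrow\delta$, with $\delta_j<\delta$, and feasible pairs $(y_j,u_j)$ of $(P_{\delta_j})$ such that $J(y_j,u_j)\to\inf(P_\delta)$. By (B) and Lemma 1, we may assume that they converge to a solution $(y,r)$ of $(RP_\delta)$.

We claim that $(y_j,u_j)$ is attainable for large $j$. Under (H0) or (b), every pair is attainable, by Theorem 4 and closedness. Under (a), the pair $(y,r)$ is normal, since otherwise Lemma 2(iii) would give an abnormal solution of $(P_\delta)$. By Lemma 2(ii), $(y_j,u_j)$ is then normal for large $j$, and Theorem 4 applies.

Fix such a $j$. Because $\delta_j<\delta$, discrete pairs converging to $(y_j,u_j)$ are feasible for $(P_{\delta h})$ when $h$ is small. The feasible set of $(P_{\delta h})$ is thus nonempty. It is compact by (B′), so a solution exists. Moreover,
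$$\limsup_{h\to0}\min(P_{\delta h})\le J(y_j,u_j).$$
Letting $j\to\infty$, we bound this upper limit by $\min(RP_\delta)$.

On the other hand, (B′), (10) and Lemma 1 show that every sequence of discrete solutions has a subsequence converging, in the stated topologies, to a pair $(\bar y,\bar r)$. The vertices become dense in $\bar\Omega$, so this pair is feasible for $(RP_\delta)$. Along the subsequence,
$$\min(RP_\delta)\le J(\bar y,\bar r)=\lim J_h(\bar y_h,\bar u_h)\le\min(RP_\delta).$$
This proves that $(\bar y,\bar r)$ is optimal, and (13) follows. The final assertions come from the observation after Definition 2, Lemma 2(iii) and Theorem 3. □

By Remark 1(c), the case (H0) is Theorem 5 of Casas (1996). The next statement spells out the result for the standard additive model.

**Corollary 1** *Let $\mathcal K\subset\mathbb R$ be compact with $\pm1\in\mathcal K$, let $f_0:\mathbb R\to\mathbb R$ be real analytic, and consider*
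$$-\Delta y=f_0(y)+tu.$$
*For all $t>0$ outside a countable set, the conclusions of Theorem 5 hold for every $L$ satisfying (1), every $g$ as in Remark 1(a), and every stable level $\delta>\delta_0$. For the remaining $t>0$, they hold at every such level at which $(P_\delta)$ has no bang-bang solution. If $[-1,1]\subset\mathcal K$, it suffices that $f_0$ be locally Lipschitz.*

*Proof.* Take $k_0=-1$ and $k_1=1$. An analytic $f_0$ satisfies (H3) if it is affine, and (H2) otherwise. If $[-1,1]\subset\mathcal K$, then (H1) holds. □

This includes $f_0(y)=\mu e^y$, $\mu y^3$, $\mu(y-y^3)$, $\mu\sin y$ and $\mu y$, for every real $\mu$.

We end with two examples. In both, $\Omega=(0,1)^2$ carries the uniform meshes of right triangles and $A=-\Delta$. We write $\lambda_1$ for the first Dirichlet eigenvalue and $\varphi_1$ for the positive eigenfunction with maximum $1$. The first discrete eigenvalue satisfies $\lambda_{1h}>\lambda_1$, because $\varphi_1\notin V_h$.

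**Example 1** *Conditions (a) and (b) cannot both be dropped.* Take
$$\mathcal K=[0,1],\qquad f=\lambda_1y+k,\qquad g=|y|,\qquad L=\varphi_1y.$$
Then (H1), (B) and (B′) hold. Testing the equation with $\varphi_1$ shows that the only pairs are $(\sigma\varphi_1,0)$, $\sigma\in\mathbb R$. So $\inf(P_\delta)=-\delta\|\varphi_1\|_2^2$, and every $\delta>0$ is stable.

The mass matrix and the inverse of the stiffness matrix are nonnegative. By the Perron–Frobenius theorem, the first discrete eigenfunction $\varphi_{1h}$ can be taken nonnegative, and we normalize it so that $\varphi_{1h}\to\varphi_1$. Every discrete pair satisfies
$$(\lambda_{1h}-\lambda_1)\int_\Omega y_h\varphi_{1h}\,dx=\int_\Omega u_h\varphi_{1h}\,dx\ge0.$$
The feasible states are bounded by $\delta$, and $(0,0)$ is feasible. Hence $\min(P_{\delta h})\to0$, and (13) fails.

**Example 2** *The path in (H1) cannot be dropped, even if countably many gains are excluded.* Take
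$$\mathcal K=\{-1,1\},\qquad f^t=(\lambda_1+tk)y,\qquad g=|y-\varphi_1|,\qquad L=(y-\varphi_1)^2.$$
For every $t>0$, the pair $(\varphi_1,\pi)$ is normal. By Theorem 2, $\inf(P_\delta)=0$ for all $\delta>0$. These problems are stable. They have no solution, since $y=\varphi_1$ would force $u=0$.

For a fixed $u_h\in\mathcal U_h$, the determinant of the discrete state equation is a polynomial in $t$ that does not vanish at $t=0$. There are only countably many such polynomials. So for all but countably many $t$, the only discrete state on every mesh is $y_h=0$, and $(P_{\delta h})$ with $\delta=1/2$ is infeasible for all small $h$. If $\mathcal K$ is replaced by $[-1,1]$, then (H1) and (a) hold, and Theorem 5 gives convergence for every $t>0$.
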